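\documentclass{article}

\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Rad}{\hat{\mathcal{R}}_n}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Risk Bounds for Learning Multiple Components\\ without Decomposition Results}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a shorter proof of Lauer's risk bounds for models whose components share an $\ell_p$ complexity budget, for all $p\in(0,\infty]$ and with no loss in the constants. The original proof calls on a decomposition of the Rademacher complexity for each learning problem. We replace these decompositions, and the lemmas behind them, with one comparison inequality proved in a few lines. Switching regression, vector quantization and subspace clustering then follow from the Cauchy--Schwarz inequality. We also repair a gap in the proof for quantization, correct the scaling of the bound for subspaces, and remove the logarithmic dependence on the number of components at $p=1$.
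\end{abstract}

\section{INTRODUCTION}

In several learning problems, a model consists of $C$ components and each observation is charged the error of the component that fits it best. The components are functions in switching regression, points in vector quantization and subspaces in subspace clustering. \citet{Lauer20} bounded the risk in these three problems, uniformly over the models whose component complexities lie in an $\ell_p$ ball. The number of components enters these bounds only through the factor
\begin{equation}\label{eq:alpha}
\alpha(C,p)=\begin{cases}
C, & p=\infty,\\
\frac{p}{p-1}\,C^{1-1/p}, & 1<p<\infty,\\
1+\log C, & p=1,\\
\frac{1}{1-p}, & 0<p<1.
\end{cases}
\end{equation}

The proof in that paper, the simplest that we know of, sorts the components, enlarges the class to a product of classes, and applies a result that decomposes the Rademacher complexity of the product into a sum. Most of the work lies in this last step. It is taken from \citet{Lauer17} for regression, adapted from \citet{Biau08} for quantization, and derived anew for subspaces. Such decompositions are built in three layers. First comes the scalar contraction principle, proved by induction over the observations. Next comes a lemma on maxima \citep[Lemma~8.1]{Mohri12}, which applies contraction to $\max\{a,b\}=(a+b+|a-b|)/2$ within a second induction, over the components. Finally, each loss is reduced to that lemma, with further contractions if it involves a square or clipping.

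We show that the first induction is enough. If each component receives its own random signs, the usual proof of scalar contraction, with one added use of Jensen's inequality, removes the minimum, the square and the clipping together. Product classes, the lemma on maxima, the induction over components and the three separate reductions all disappear. The complete proof for switching regression consists of the two lemmas of Sect.~\ref{sec:general}, a few lines in Sect.~\ref{sec:switched} and the evaluation of an integral. It quotes only the textbook bound~\eqref{eq:textbook}, from which the original proof also starts.

The ingredients have the following origins. Sorting the components, so that the $k$th has at most a fraction $k^{-1/p}$ of the budget, is the idea of \citet{Lauer20}, and we keep it. The induction over observations is that of \citet{Ledoux91}, in the form given by \citet{Meir03}. Signs indexed by both observations and components appear in the vector contraction inequalities of \citet{Maurer16}, who applies them to $k$-means, and of \citet{Cortes16}; \citet[Appendix~D]{Gonon23} prove an inequality of this kind for max-pooling. Our Lemma~\ref{lem:signs} belongs to this family and we claim no novelty for its principle. Maurer's version would not suffice here: it rests on Khintchine's inequality and loses a factor $\sqrt2$, both of which are avoided by working with the maximum norm. Covering numbers can give a better dependence on $C$ for large $p$ \citep{Lauer17,Foster19}, but the proofs are longer and introduce logarithms of the sample size.

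Sections~\ref{sec:switched}, \ref{sec:clustering} and~\ref{sec:subspace} treat Theorems~1, 2 and~5 of \citet{Lauer20}, in this order. The first two are proved exactly as printed. For the second, the original argument underestimates the range of the loss, and Appendix~\ref{app:clustering} closes this gap. The third is false as printed for data of large norm, so we prove a corrected form, which implies the printed one for data in the unit ball. Section~\ref{sec:tighter}, on which nothing else depends, improves the factor~\eqref{eq:alpha} around $p=1$.

{\em Notation.} We write $[C]=\{1,\dots,C\}$, $a_+=\max\{a,0\}$ and $1/\infty=0$. The variables $\sigma_i$ and $\sigma_{ik}$ are independent and uniform on $\{-1,1\}$, and $\g\sigma=(\sigma_i)_{i\in[n]}$. The subscript $F$ marks the Frobenius norm and inner product. Throughout, $C\geq2$, $p\in(0,\infty]$, $\Lambda\geq0$ and $\delta\in(0,1)$ are fixed, and
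$$
\tau=\sqrt{\frac{\log(2/\delta)}{2n}} .
$$
As usual, model classes are nonempty and suprema over them are assumed measurable.

\section{GENERAL APPROACH}
\label{sec:general}

Components are taken from a set $\V$ equipped with a complexity measure $\omega:\V\to[0,\infty)$, and the model class is
\begin{equation}\label{eq:class}
\F=\left\{f\in\V^C:\ \left\|(\omega(f_1),\dots,\omega(f_C))\right\|_p\leq\Lambda\right\}.
\end{equation}
Let $Z_1,\dots,Z_n$ be independent copies of a random variable $Z\in\Z$. A loss $\ell:\F\times\Z\to[0,M]$ defines the risk $L(f)=\E\,\ell(f,Z)$ and the empirical risk $\hat L_n(f)=\frac1n\sum_{i=1}^n\ell(f,Z_i)$. Its empirical Rademacher complexity at a realization $(z_i)_{i\in[n]}$ of the sample is
$$
\Rad=\frac1n\,\E\sup_{f\in\F}\sum_{i=1}^n\sigma_i\,\ell(f,z_i).
$$
By Theorem~3.1 of \citet{Mohri12}, with probability at least $1-\delta$,
\begin{equation}\label{eq:textbook}
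\forall f\in\F,\qquad L(f)\leq\hat L_n(f)+2\Rad+3M\tau .
\end{equation}
We bound $\Rad$ using two properties of the loss.

\begin{definition}[Invariance and score]\label{def:score}
The loss is {\em permutation-invariant} if reordering the components of $f$ never changes $\ell(f,z)$. A function $u:\V\times\Z\to\R$ is a {\em score} for the loss if, for all $f,g\in\F$ and $z\in\Z$,
$$
\ell(f,z)-\ell(g,z)\leq\max_{k\in[C]}|u(f_k,z)-u(g_k,z)| .
$$
\end{definition}

Both properties hold for any loss of the form
\begin{equation}\label{eq:minloss}
\ell(f,z)=\min_{k\in[C]}\varphi_z\big(u(f_k,z)\big),\qquad\text{with $1$-Lipschitz }\varphi_z:\R\to\R .
\end{equation}
To check the second, take an index $k$ that attains the minimum for $g$.

\begin{lemma}\label{lem:signs}
Let $\psi_i$ and $u_{ik}$, for $i\in[n]$ and $k\in[C]$, be bounded real functions on a nonempty set $T$, with $\psi_i(f)-\psi_i(g)\leq\max_k|u_{ik}(f)-u_{ik}(g)|$ for all $f,g\in T$. Then
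$$
\E\sup_T\sum_{i=1}^n\sigma_i\psi_i\ \leq\ \E\sup_T\sum_{i=1}^n\sum_{k=1}^C\sigma_{ik}u_{ik}.
$$
\end{lemma}
\begin{proof}
We replace $\sigma_i\psi_i$ by $\sum_k\sigma_{ik}u_{ik}$ for one $i$ at a time and show that the expected supremum does not decrease. Condition on the signs in the other $n-1$ terms and call their sum $A$. Given $f,g\in T$, let $j$ attain the maximum in the hypothesis. Then
\begin{align*}
(A+\psi_i)(f)+(A-\psi_i)(g)&\leq A(f)+A(g)+|u_{ij}(f)-u_{ij}(g)|\\
&\leq\sup_T(A+u_{ij})+\sup_T(A-u_{ij})\\
&=2\,\E\sup_T(A+\sigma_{ij}u_{ij})\ \leq\ 2\,\E\sup_T\Big(A+\sum_{k=1}^C\sigma_{ik}u_{ik}\Big).
\end{align*}
The last step is Jensen's inequality, as the added terms have mean zero given $\sigma_{ij}$. The final expression does not depend on $f$, $g$ or $j$, and the supremum of the first over $f$ and $g$ is $2\,\E\sup_T(A+\sigma_i\psi_i)$.
\end{proof}

\begin{lemma}\label{lem:main}
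Let $\ell$ be permutation-invariant with score $u$, and fix $(z_i)_{i\in[n]}$. Suppose that $W:\{-1,1\}^n\to[0,\infty)$ satisfies
\begin{equation}\label{eq:W}
\sum_{i=1}^n\sigma_i\,u(v,z_i)\leq\omega(v)\,W(\g\sigma)\qquad\text{for all $\g\sigma$ and all $v\in\V$ with }\omega(v)\leq\Lambda .
\end{equation}
Then $n\Rad\leq\alpha(C,p)\,\Lambda\,\E W$.
\end{lemma}
\begin{proof}
By invariance, the supremum defining $\Rad$ can be restricted to the set $T$ of $f\in\F$ with $\omega(f_1)\geq\dots\geq\omega(f_C)$. On $T$ we have $\omega(f_k)\leq\Lambda k^{-1/p}$: this is clear for $p=\infty$, and otherwise $k\,\omega(f_k)^p\leq\sum_{j\leq k}\omega(f_j)^p\leq\Lambda^p$. Apply Lemma~\ref{lem:signs} to $\psi_i(f)=\ell(f,z_i)$ and $u_{ik}(f)=u(f_k,z_i)$, the latter being bounded because of~\eqref{eq:W}. With $W_k=W(\sigma_{1k},\dots,\sigma_{nk})$, we obtain
\begin{equation}\label{eq:chain}
n\Rad\leq\E\sup_{f\in T}\sum_{k=1}^C\sum_{i=1}^n\sigma_{ik}u(f_k,z_i)
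\leq\E\sup_{f\in T}\sum_{k=1}^C\omega(f_k)W_k
\leq\Lambda\,(\E W)\sum_{k=1}^Ck^{-1/p}.
\end{equation}
The last sum is at most $1+\int_1^Cx^{-1/p}dx\leq\alpha(C,p)$ (see Appendix~\ref{app:alpha}).
\end{proof}

In each application, \eqref{eq:W} comes from the Cauchy--Schwarz inequality. We then bound $\E W$ by the usual computation for vectors $h_i$ of a Hilbert space:
\begin{equation}\label{eq:hilbert}
\Big(\E\Big\|\sum_{i=1}^n\sigma_ih_i\Big\|\Big)^2\leq\E\Big\|\sum_{i=1}^n\sigma_ih_i\Big\|^2=\sum_{i=1}^n\|h_i\|^2 .
\end{equation}

\section{SWITCHING REGRESSION}
\label{sec:switched}

Here $\Z=\X\times[-\frac12,\frac12]$, the set $\V$ is a reproducing kernel Hilbert space $\Hs$ of functions on $\X$ with kernel $K$, and $\omega$ is its norm. Writing $\pi(t)$ for the point of $[-\frac12,\frac12]$ nearest to $t$, the loss is
$$
\ell(f,x,y)=\min_{k\in[C]}\big(y-\pi(f_k(x))\big)^2\in[0,1].
$$

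\begin{theorem}[{\citealp[Theorem~1]{Lauer20}}]\label{thm:switched}
With probability at least $1-\delta$, every $f$ in the class~\eqref{eq:class} satisfies
$$
L(f)\leq\hat L_n(f)+4\alpha(C,p)\frac{\Lambda\sqrt{\sum_{i=1}^nK(X_i,X_i)}}{n}+3\sqrt{\frac{\log\frac2\delta}{2n}} .
$$
\end{theorem}
\begin{proof}
The square is $2$-Lipschitz on $[-1,1]$, so $\varphi_z(t)=(y-\pi(t/2))^2$ is $1$-Lipschitz for each $z=(x,y)$. The loss thus has the form~\eqref{eq:minloss} with $u(v,z)=2v(x)=2\inner{v}{K(x,\cdot)}$. By Cauchy--Schwarz, \eqref{eq:W} holds with $W=2\|\sum_i\sigma_iK(x_i,\cdot)\|$, and~\eqref{eq:hilbert} gives $\E W\leq2\sqrt{\sum_iK(x_i,x_i)}$. Insert Lemma~\ref{lem:main} in~\eqref{eq:textbook} with $M=1$.
\end{proof}

\section{VECTOR QUANTIZATION/CLUSTERING}
\label{sec:clustering}

Now $\V$ is a Hilbert space, $\omega$ is its norm, and $Z=X$ lies in the ball $\Z=\{x\in\V:\|x\|\leq\Lambda_x\}$. The loss is
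$$
\ell(f,x)=\min_{k\in[C]}\|x-f_k\|^2\in[0,(\Lambda_x+\Lambda)^2].
$$

\begin{theorem}[{\citealp[Theorem~2]{Lauer20}}]\label{thm:clustering}
Let $\kappa=(\Lambda_x+\Lambda)^2$. With probability at least $1-\delta$, every $f$ in the class~\eqref{eq:class} satisfies
$$
L(f)\leq\hat L_n(f)+2\alpha(C,p)\left(\frac{2\Lambda\sqrt{\sum_{i=1}^n\|X_i\|^2}}{n}+\frac{\Lambda^2}{\sqrt n}\right)+3\kappa\sqrt{\frac{\log\frac2\delta}{2n}} .
$$
The statement remains true with $\kappa=\Lambda_x^2+\Lambda^2$.
\end{theorem}
\begin{proof}
The loss has the form~\eqref{eq:minloss} with $\varphi_x(t)=\|x\|^2+t$ and $u(v,x)=\|v\|^2-2\inner{v}{x}$. Hence~\eqref{eq:W} holds with $W=2\|\sum_i\sigma_ix_i\|+\Lambda(\sum_i\sigma_i)_+$. Since $\E(\sum_i\sigma_i)_+=\frac12\E|\sum_i\sigma_i|$, Lemma~\ref{lem:main} and~\eqref{eq:hilbert} give
\begin{equation}\label{eq:radclustering}
\Rad\leq\alpha(C,p)\left(\frac{2\Lambda\sqrt{\sum_{i=1}^n\|x_i\|^2}}{n}+\frac{\Lambda^2}{2\sqrt n}\right).
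\end{equation}
The first claim follows from~\eqref{eq:textbook}. Appendix~\ref{app:clustering} deduces the second from~\eqref{eq:radclustering}.
\end{proof}

The second value of $\kappa$ is the one printed in \citet{Lauer20}, where it is used as an upper bound on the loss. However, for $p=\infty$ the loss reaches $(\Lambda_x+\Lambda)^2$ when $\|x\|=\Lambda_x$ and all the $f_k$ equal $-\Lambda x/\Lambda_x$. The original argument therefore establishes the first claim, and Appendix~\ref{app:clustering} is needed only to show that the printed constant is nevertheless valid.

\section{SUBSPACE CLUSTERING}
\label{sec:subspace}

Let $Z=X$ lie in $\Z=\{x\in\R^d:\|x\|\leq\Lambda_x\}$. We identify a subspace of $\R^d$ with the orthogonal projector $\g P$ onto it, take for $\V$ the set of these projectors, and set $\omega(\g P)=\sqrt{\operatorname{rank}\g P}=\|\g P\|_F$. The loss of $f=(\g P_k)_{k\in[C]}$ is
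$$
\ell(f,x)=\min_{k\in[C]}\|x-\g P_kx\|^2\in[0,\Lambda_x^2].
$$

\begin{theorem}[{corrected form of \citealp[Theorem~5]{Lauer20}}]\label{thm:subspace}
With probability at least $1-\delta$, every $f$ in the class~\eqref{eq:class} satisfies
$$
L(f)\leq\hat L_n(f)+2\alpha(C,p)\frac{\Lambda\sqrt{\sum_{i=1}^n\|X_i\|^4}}{n}+3\Lambda_x^2\sqrt{\frac{\log\frac2\delta}{2n}} .
$$
\end{theorem}
\begin{proof}
By Pythagoras' theorem, the loss has the form~\eqref{eq:minloss} with $\varphi_x(t)=\|x\|^2-t$ and $u(\g P,x)=\inner{\g P}{xx^\top}_F$. Hence~\eqref{eq:W} holds with $W=\|\sum_i\sigma_ix_ix_i^\top\|_F$, and~\eqref{eq:hilbert} gives $\E W\leq\sqrt{\sum_i\|x_i\|^4}$. Insert Lemma~\ref{lem:main} in~\eqref{eq:textbook}.
\end{proof}

For subspaces of prescribed dimensions $d_k$, the setting of Theorems~3 and~4 in \citet{Lauer20}, there is no need to sort: the first two inequalities of~\eqref{eq:chain} give the same bound with $\sum_k\sqrt{d_k}$ in place of $\alpha(C,p)\Lambda$.

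The printed bounds have $\sum_i\|X_i\|^2$ in place of $\sum_i\|X_i\|^4$. They follow from ours when $\Lambda_x\leq1$, but do not hold at every scale. Take $C=2$, $p=\infty$, $\Lambda=\sqrt n$, $d=2n$, and $X$ uniform on the canonical basis multiplied by $\Lambda_x$. Any sample lies in a coordinate subspace of dimension $n$. The model made of two copies of that subspace has empirical risk $0$ and risk $\Lambda_x^2/2$. The printed bound on this risk is $4\Lambda_x+3\Lambda_x^2\tau$, which is smaller once $\tau\leq1/12$ and $\Lambda_x>16$.

\section{TIGHTER BOUNDS}
\label{sec:tighter}

Since we never passed to a product class, the full budget constraint is still available before the last step of~\eqref{eq:chain}. Using it removes both the logarithm in $\alpha(C,1)$ and the divergence of $\alpha(C,p)$ as $p\to1$.

\begin{theorem}\label{thm:tighter}
Theorem~\ref{thm:switched}, the first claim of Theorem~\ref{thm:clustering} and Theorem~\ref{thm:subspace} also hold with $2\max\{1,C^{1-1/p}\}$ in place of $\alpha(C,p)$.
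\end{theorem}
\begin{proof}
In~\eqref{eq:chain}, write $a_k=\omega(f_k)$, $a_{C+1}=0$ and $\bar W_m=\frac1m\sum_{k\leq m}W_k$. The $a_k$ are nonincreasing, so summation by parts yields
$$
\sum_{k=1}^Ca_kW_k=\sum_{m=1}^Cm(a_m-a_{m+1})\bar W_m\leq\Big(\sum_{k=1}^Ca_k\Big)\max_m\bar W_m\leq\Lambda\max\{1,C^{1-1/p}\}\max_m\bar W_m .
$$
The $W_k$ are independent copies of $W$. By symmetry, $\bar W_m=\E[W_1\mid\bar W_m,\dots,\bar W_C]$, so $\bar W_C,\dots,\bar W_1$ is a martingale ending at $W_1$. Doob's inequality bounds the $L^2$ norm of the maximum of a nonnegative martingale by twice that of its last term \citep[Chapter~VII]{Doob53}. Thus
$$
n\Rad\leq2\max\{1,C^{1-1/p}\}\,\Lambda\sqrt{\E W^2}.
$$
By~\eqref{eq:hilbert} and the triangle inequality in $L^2$, the quantity $\sqrt{\E W^2}$ is at most $2\sqrt{\sum_iK(x_i,x_i)}$ for regression, $2\sqrt{\sum_i\|x_i\|^2}+\Lambda\sqrt n$ for quantization, and $\sqrt{\sum_i\|x_i\|^4}$ for subspaces. We conclude with~\eqref{eq:textbook}.
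\end{proof}

\section{CONCLUSIONS}

The risk bounds for $\ell_p$-regularized models follow from sorting the components, giving each its own random signs, and applying the Cauchy--Schwarz inequality. For a new permutation-invariant loss, the pointwise inequality of Definition~\ref{def:score} takes the place of a decomposition result, and the loss need not be a minimum. Keeping the budget constraint until the end also gives bounds free of $C$ at $p=1$, hence with a convex regularizer.

\appendix

\section{USEFUL BOUNDS}
\label{app:alpha}

The quantity $1+\int_1^Cx^{-1/p}dx$ equals $C$ for $p=\infty$, $1+\log C$ for $p=1$, and
$$
\frac{pC^{1-1/p}}{p-1}+\frac{1}{1-p}
$$
otherwise. Exactly one of these two terms is negative, and discarding it leaves $\alpha(C,p)$.

\section{COMPLEMENTS FOR THE PROOF OF THEOREM~\ref{thm:clustering}}
\label{app:clustering}

We prove the claim for $\kappa=\Lambda_x^2+\Lambda^2$. Let $G=\sup_{f\in\F}(L(f)-\hat L_n(f))$ and
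$$
\beta=\frac{\alpha(C,p)}{\sqrt n},\qquad s=\sqrt{\E\|X\|^2},\qquad\hat s=\sqrt{\frac1n\sum_{i=1}^n\|X_i\|^2},\qquad D=(s-\hat s)_+ .
$$
The aim is to show that $G\leq4\beta\Lambda\hat s+2\beta\Lambda^2+3(\Lambda_x^2+\Lambda^2)\tau$ with probability at least $1-\delta$. We use the two standard steps behind~\eqref{eq:textbook} \citep[proof of Theorem~3.1]{Mohri12}: symmetrization gives $\E G\leq2\,\E\Rad$, and McDiarmid's inequality gives $G\leq\E G+(\Lambda_x+\Lambda)^2\tau$ with probability at least $1-\delta/2$.

First, we have
\begin{equation}\label{eq:twobounds}
\E G\leq4\beta\Lambda s+\beta\Lambda^2\qquad\text{and}\qquad\E G\leq2\Lambda s .
\end{equation}
The first bound follows from symmetrization, \eqref{eq:radclustering} and $\E\hat s\leq s$. For the second, let $\mu=\E X$ and let $v_i$ be a component of $f$ nearest to $X_i$. Every component $v$ of $f$ satisfies $L(f)\leq s^2-2\inner{\mu}{v}+\|v\|^2$. Averaging over $v=v_1,\dots,v_n$ gives
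$$
L(f)-\hat L_n(f)\leq s^2-\hat s^2+\frac2n\sum_{i=1}^n\inner{X_i-\mu}{v_i}\leq s^2-\hat s^2+\frac{2\Lambda}{n}\sum_{i=1}^n\|X_i-\mu\| .
$$
The right-hand side does not depend on $f$ and has expectation $2\Lambda\,\E\|X-\mu\|\leq2\Lambda s$.

Next, for every sample,
\begin{equation}\label{eq:empirical}
\E G\leq4\beta\Lambda\hat s+2\beta\Lambda^2+\tfrac32\,(D^2+2\hat sD).
\end{equation}
Indeed, suppose that $\beta\leq3/8$ or $D\leq\Lambda/4$. Then $\beta(4\Lambda D-\Lambda^2)\leq\frac32D^2$, because the bracket is always at most $4D^2$ and is nonpositive when $D\leq\Lambda/4$. As $s\leq\hat s+D$, the first bound in~\eqref{eq:twobounds} gives~\eqref{eq:empirical}. If instead $\beta>3/8$ and $D>\Lambda/4$, then
$$
2\Lambda\hat s\leq(4\beta\Lambda+3D)\hat s\qquad\text{and}\qquad2\Lambda D\leq\tfrac23\Lambda^2+\tfrac32D^2\leq2\beta\Lambda^2+\tfrac32D^2,
$$
so the second bound in~\eqref{eq:twobounds} gives~\eqref{eq:empirical}.

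Finally, Hoeffding's inequality shows that $D^2+2\hat sD=(s^2-\hat s^2)_+\leq\Lambda_x^2\tau$ with probability at least $1-\delta/2$. By a union bound, with probability at least $1-\delta$,
$$
G\leq4\beta\Lambda\hat s+2\beta\Lambda^2+\left(\tfrac32\Lambda_x^2+(\Lambda_x+\Lambda)^2\right)\tau .
$$
The coefficient of $\tau$ equals $3(\Lambda_x^2+\Lambda^2)-\frac12(\Lambda_x-2\Lambda)^2$, which completes the proof. \qed

\end{document}
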